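\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\stat}{\alpha^{\rm STAT}}
\newcommand{\comp}{\alpha^{\rm COMP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\title{Sharp Classical and Quantum Communication Thresholds\\ for Large Independent Sets in Dense Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must an algorithm learn about a dense random hypergraph in order to find a large independent set? We answer this question for independent sets in the $r$-uniform Erd\H{o}s--R\'enyi hypergraph and for $\gamma$-balanced independent sets in its $r$-partite analogue, with $r\ge2$ and the edge probability fixed.

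For each $\delta\in[1,r]$ we identify a size $\alpha(\delta)$ with two properties. First, a deterministic algorithm with unrestricted running time reaches $(1-\epsilon)\alpha(\delta)$ with high probability using $n^\delta$ hyperedge queries. Second, if the potential hyperedges are dealt at random to a sufficiently large constant number of players, then a protocol exchanging $n^\delta$ qubits reaches $(1+\epsilon)\alpha(\delta)$ with probability at most $\exp(-\Omega(\log^{r/(r-1)}n))$. The protocol may use any number of rounds, prior entanglement, and unlimited local computation. It follows that $\alpha(\delta)$ is also the threshold for quantum queries, for classical linear queries, and for classical or quantum multi-pass streaming in random order.

In the uniform model the threshold has a closed form. For $r\ge3$ it has a transition that is absent for graphs: past a critical exponent $\delta_r<r$, it is optimal to read one induced subhypergraph nonadaptively. Our main tool shows that, after a little noise is added to the input, the states of a $T$-qubit protocol can be represented with superpolynomially small error by polynomials of degree $T\operatorname{polylog}n$.
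\end{abstract}

\section{Introduction}

We consider two search problems on random hypergraphs with constant edge probability $p$. The first asks for a large independent set in the $r$-uniform hypergraph $H_r(n,p)$. The second asks for a large $\gamma$-balanced independent set in the $r$-partite hypergraph $H(r,n,p)$, where $\gamma$ prescribes the share of each part (Definition~\ref{def:models}).

Dhawan, Dinh, K{\i}z{\i}lda\u{g}, Maitra and \c{S}ahin~\cite{DDKMS} determined, for both problems, the size $\stat$ of the optimum and the size $\comp$ that online algorithms can reach. With $b=1/(1-p)$, their values for $H_r(n,p)$ are
\[
\stat=(r!\log_bn)^{\frac1{r-1}}\qquad\text{and}\qquad\comp=((r-1)!\log_bn)^{\frac1{r-1}}.
\]
For $r=2$ this is the factor-two gap of Karp's problem~\cite{Karp}.

Here we determine how much information about the input is needed to enter this gap. The answer is the same for very different ways of accessing the input. A classical algorithm that inspects $n^\delta$ hyperedges, with $\delta\ge1$, does as well to leading order as a large team of computationally unbounded quantum players who jointly see the whole hypergraph and exchange $n^\delta$ qubits.

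\subsection{Comparison between Online Algorithms, Queries, and Communication}

The online lower bounds of~\cite{GKW,DKM,DDKMS} rely on irrevocable decisions. The algorithm owns one partial solution, and the proof stops it when that solution reaches a critical size. The authors of~\cite{DDKMS} ask what can be gained by looking at future hyperedges.

The query model removes irrevocability altogether and limits only the number of hyperedges inspected. For graphs it is well understood classically. Feige, Gamarnik, Neeman, R\'acz and Tetali~\cite{FGNRT} reached size $(1+\delta/2-o(1))\log_2n$ in $G(n,1/2)$ with $n^\delta$ queries, for $1\le\delta<2$. After partial converses in~\cite{FGNRT,CFGH,AHHM}, Roy Choudhury and Rao~\cite{RCR} determined the optimal size up to an additive $O(\log\log n)$. Thus the case of classical edge queries in $G(n,p)$ is not new here, and is known with a better error term.

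A classical query algorithm still has a definite set of hyperedges that it has seen. There is no such set for an algorithm that computes parities, scans the whole input with limited memory, or queries in superposition. All of these can be simulated by a quantum communication protocol in which the input is split at random among a constant number of players. We therefore prove our lower bound for such protocols. To our knowledge it is new already for graphs, and for $r\ge3$ even its consequence for classical queries is new.

\subsection{Summary of Main Results}

Throughout, $r\ge2$, $p\in(0,1)$ and $\gamma$ are fixed, and whp means with probability tending to one as $n\to\infty$. The threshold $\alpha(\delta)$ is given by a finite-dimensional optimization problem (Definition~\ref{def:threshold}).

\begin{theorem}[Informal version of Theorems~\ref{thm:alg} and~\ref{thm:hard}]
Let $\delta\in[1,r]$ and $\epsilon>0$. In both models, $n^\delta$ classical hyperedge queries suffice to find a solution of size $(1-\epsilon)\alpha(\delta)$ whp. If the input is split at random among a sufficiently large constant number of players, then every quantum protocol with $n^\delta$ qubits of communication fails whp to find one of size $(1+\epsilon)\alpha(\delta)$.
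\end{theorem}

Corollary~\ref{cor:models} transfers this threshold to quantum queries, linear queries and streaming. In the uniform model we can solve the optimization problem.

\begin{theorem}[Informal version of Theorem~\ref{thm:formula}]
For $H_r(n,p)$, the ratio $\alpha(\delta)/\comp$ is the larger of two explicit functions of $\delta$. It equals $1+\delta/2$ for $r=2$, and for $r=3$ it equals
\[
\begin{cases}
\frac12\bigl(\sqrt{9+\delta}-\sqrt{1-\delta/3}\bigr),&1\le\delta\le12/7,\\[2pt]
\sqrt\delta,&12/7\le\delta\le3.
\end{cases}
\]
For each $r\ge3$ there is $\delta_r\in(1,r)$ such that, for $\delta\in[\delta_r,r]$, it is optimal to leading order to read the subhypergraph induced by $n^{\delta/r}$ fixed vertices.
\end{theorem}

In particular, in $H_r(n,p)$, fewer than $n$ queries already beat the online threshold, while approaching $\stat$ requires $n^{r-o(1)}$ qubits. The two models also behave differently. With equal proportions they have the same ratio $\stat/\comp$~\cite{DDKMS}, but their ratios $\alpha(\delta)/\comp$ need not agree (Section~\ref{sec:balanced}).

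\subsection{Proof Overview}

The algorithm follows the scheme of~\cite{FGNRT}. It builds a seed greedily, collects pools of vertices compatible with the seed, reads all hyperedges among the seed and the pools, and searches exhaustively. The lower bound has three parts.

\paragraph{From communication to low degree.}
The state of a $T$-query quantum algorithm is a polynomial of degree $T$ in the input. This fails for protocols, since one bit can carry a parity of many coordinates. We let each player add a little noise to its input, and then change the basis of that player's private memory in an input-dependent way. An entropy calculation makes the \emph{average} Fourier degree nearly linear in $T$. We need a strong tail bound, because errors accumulate over polynomially many rounds. To get one, we observe that the coordinates erased by the noise give an estimate of the degree. This splits off the high-degree part as a positive semidefinite summand of at most half the mass, to which the argument applies again.

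\paragraph{Few near-solutions are covered by a small set.}
Say that a set $S$ of potential hyperedges covers a vertex set $I$ if $S$ has positive density in every large portion of $I$. We show that, above $\alpha(\delta)$, a set $S$ of size about $n^\delta$ covers only $n^{o(|I|)}$ nearly independent sets $I$. Indeed, any larger family yields a seed and pools whose parameters would let the algorithm above succeed.

\paragraph{A bottleneck.}
The Fourier frequency now plays the role of the set of inspected hyperedges. Initially it covers nothing. If the protocol succeeds, then by an uncertainty principle it finally covers the output. One player can change the coverage only slightly, so some near-solution must pass through a state in which it is barely covered. There are few candidates for this near-solution. Each has a large portion about which almost nothing is known, and that portion is very unlikely to be nearly independent.

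\subsection{Summary and Open Problems}

Our bounds concern information and not running time. The algorithm ends with an exhaustive search, so the results do not resolve Karp's problem. Three questions remain within our framework. The first is to find the thresholds for $\delta<1$, where collecting the pools becomes costly and Grover search should help. The second is to find the threshold for a fixed small number of players, since our number of players depends on $\epsilon$. The third is to solve the optimization problem for $H(r,n,p)$ in closed form when $r\ge3$.

\section{Main Results}

\begin{definition}[The models]\label{def:models}
In $H_r(n,p)$ the vertex set is $V=V_1$, and every $r$-subset is \emph{admissible}. In $H(r,n,p)$ the vertex set is $V=V_1\sqcup\dots\sqcup V_r$, and the admissible sets are those with one vertex in each part. In both cases $|V_i|=n$, the family of admissible sets is denoted by $\cE$, and each admissible set is a hyperedge independently with probability $p$.

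A \emph{solution} in $H_r(n,p)$ is an independent set. Given positive rationals $\gamma_1,\dots,\gamma_r$ with sum one, a solution in $H(r,n,p)$ is an independent set $I$ with $|I\cap V_i|=\gamma_i|I|$ for all $i$, up to a permutation of the parts.
\end{definition}

We treat the models together. Let $s$ be the number of parts, let $\ell=(\log_bn)^{1/(r-1)}$, and put
\[
s=1,\quad\gamma=1,\quad f(z)=\frac{z^r}{r!}\quad\text{for }H_r(n,p);\qquad\quad s=r,\quad f(z)=z_1\cdots z_r\quad\text{for }H(r,n,p).
\]
A set with $z_i\ell$ vertices in each part $V_i$ contains about $f(z)\ell^r$ admissible sets. For $y,u\in[0,\infty)^s$ let
\[
R_y(u)=f(y+u)-f(y)-\nabla f(y)\cdot u .
\]
If $u_i\ell$ new vertices are added to $y_i\ell$ old ones in each part, then about $R_y(u)\ell^r$ admissible subsets contain at least two new vertices.

\begin{definition}[The threshold]\label{def:threshold}
A vector $z\in(0,\infty)^s$ is \emph{$\delta$-feasible} if there are $y\in\prod_i[0,z_i]$ with $y\ne z$ and $a\in[0,1]^s$ such that
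\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F1} $\frac rs\sum_ia_i\le\delta$;
\item\label{F2} $a_i+\partial_if(y)\le1$ whenever $y_i<z_i$;
\item\label{F3} $R_y(z-y)\le a\cdot(z-y)$.
\end{enumerate}
Set $\alpha(\delta)=\ell\cdot\sup\{t>0:t\gamma\text{ is $\delta$-feasible}\}$.
\end{definition}

Here $y$ describes the seed and $n^{a_i}$ is the size of a pool in part $i$. The three conditions say that the pools can be read within the budget, that they exist, and that they are expected to contain a completion of the seed.

\begin{definition}[Protocols]\label{def:protocol}
Each element of $\cE$ is assigned independently and uniformly to one of $m$ players, giving blocks $\cE_1,\dots,\cE_m$. The assignment is public, and the protocol may depend on it. Player $j$ sees which elements of $\cE_j$ are hyperedges.

The players and a coordinator hold finite-dimensional quantum registers, initially in any joint pure state that does not depend on the hypergraph. One qubit of the coordinator is the message qubit. A protocol of \emph{length} $T$ has a fixed schedule $j_1,\dots,j_T$. In step $t$, the coordinator applies a unitary to its register. Then player $j_t$ applies a unitary, depending arbitrarily on its input, to its own register and the message qubit. After step $T$, the coordinator measures its register in a fixed basis and announces a vertex set determined by the outcome.
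\end{definition}

A player can swap the message qubit with a qubit of its memory, so a register of $d$ qubits can be moved between two parties in $O(d)$ steps. Randomness and intermediate measurements can be purified. A variable speaking order can be replaced by a cyclic one at the cost of a factor depending only on $m$. Thus, for constant $m$, length agrees with the usual communication cost up to a constant factor.

\begin{theorem}\label{thm:alg}
Fix either model, $\delta\in[1,r]$ and $\epsilon>0$. There are $c>0$ and a deterministic algorithm that makes at most $n^{\delta-c}$ hyperedge queries, in $O(\ell)$ adaptive rounds, and whp outputs a solution of size at least $(1-\epsilon)\alpha(\delta)$.
\end{theorem}

See Section~\ref{sec:alg} for the proof. Our main result is the matching lower bound, proved in Section~\ref{sec:hard}.

\begin{theorem}\label{thm:hard}
Fix either model, $\delta\in[1,r]$ and $\epsilon>0$. There are $m_0$ and $c>0$ such that the following holds for each fixed $m\ge m_0$ and all large $n$. Every $m$-player protocol of length at most $n^{\delta+c}$ outputs a solution of size at least $(1+\epsilon)\alpha(\delta)$ with probability at most
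\[
\exp\bigl(-c(\log n)^{r/(r-1)}\bigr).
\]
The probability is over the hypergraph, the assignment and the measurement.
\end{theorem}

\begin{corollary}\label{cor:models}
Fix either model, $\delta\in[1,r]$ and $\epsilon>0$. In each class below, with running time unrestricted, some algorithm reaches size $(1-\epsilon)\alpha(\delta)$ whp, and every algorithm reaches size $(1+\epsilon)\alpha(\delta)$ with probability at most $\exp(-\Omega((\log n)^{r/(r-1)}))$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Classical or quantum algorithms making $n^\delta$ hyperedge queries.
\item Classical algorithms making $n^\delta$ adaptive linear queries. Such a query chooses integer weights $|w_e|\le n^{O(1)}$ and receives $\sum_{e\in E(H)}w_e$. This covers degree, cut, parity and independence queries.
\item Classical or quantum streaming algorithms for which the number of passes times the memory size is at most $n^\delta$. The hyperedges arrive in one uniformly random order, repeated in every pass, and the output is read from the final memory.
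\end{enumerate}
\end{corollary}

\begin{proof}
The algorithm of Theorem~\ref{thm:alg} belongs to each class; in (c) it uses one pass per round. Conversely, each class is simulated by protocols of length $O(mn^\delta\log n)$, so Theorem~\ref{thm:hard} applies. In (a), the query register visits each player, who applies the oracle for its own block. In (b), the players send their partial sums and the coordinator broadcasts the total. With shared randomness, everyone then knows the next query. In (c), give each $e\in\cE_j$ an independent uniform arrival time in $[j-1,j]$. The resulting order is uniform, and a pass is simulated by handing the memory from each player to the next.
\end{proof}

\subsection{Independent Sets in $H_r(n,p)$}

Let $Y_\delta=(1-\delta/r)^{1/(r-1)}$, and let $Z_\delta>1$ be the positive root of $\sum_{j=0}^{r-1}Y_\delta^{\,j}Z^{r-1-j}=r$.

\begin{theorem}\label{thm:formula}
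For $H_r(n,p)$ and $\delta\in[1,r]$,
\[
\alpha(\delta)=\max\bigl\{Z_\delta,\ \delta^{1/(r-1)}\bigr\}\cdot\comp .
\]
For $r\ge3$, let $t_r\in(0,1)$ solve $\sum_{j=1}^{r-2}t^{-j}=r-1$, and put $\delta_r=(t_r^{r-1}+1/r)^{-1}$. Then $1<\delta_r<r$, and the second term attains the maximum exactly when $\delta\ge\delta_r$. In particular $\delta_3=12/7$.
\end{theorem}

The proof is in Section~\ref{sec:formula}. By the formula for $\stat$, the quantity $\delta^{1/(r-1)}\comp$ is asymptotically the independence number of the subhypergraph on $n^{\delta/r}$ fixed vertices.

\subsection{Balanced Independent Sets in $H(r,n,p)$}\label{sec:balanced}

For $r=2$ and $z_1,z_2>1$, the vector $z$ is $\delta$-feasible exactly when
\[
(z_1-1)(z_2-1)\le\delta^2/4 .
\]
To see this, put $u=z-y$. Condition~\ref{F2} forces $u_1,u_2>0$, and gives $u_1-a_2\ge z_1-1$ and $u_2-a_1\ge z_2-1$. Condition~\ref{F3} reads $(u_1-a_2)(u_2-a_1)\le a_1a_2$, and $a_1a_2\le\delta^2/4$ by~\ref{F1}. For the converse take $a_i=\delta/2$ and $y_i=1-\delta/2$.

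For general $r$ and equal proportions, the online threshold is $\comp=r\ell$~\cite{DDKMS}. Let $\delta\le2$ and let every $z_i$ equal $t=(1+\delta/2)^{1/(r-1)}$. This vector is feasible: take $(y_i,a_i)=(t,0)$ in $r-2$ parts and $(y_i,a_i)=((1-\delta/2)t^{2-r},\delta/2)$ in the other two. For $r=3$ this gives $\alpha(1)/\comp\ge\sqrt{3/2}>1.22$, whereas the ratio for $H_3(n,p)$ is below $1.18$.

\section{Further Background}

Randomly partitioned inputs, and their use for random-order streams, were studied by Chakrabarti, Cormode and McGregor~\cite{CCM}. Worst-case streaming and communication bounds for cliques appear in~\cite{HSSW}.

Reading the Fourier frequency of a quantum state as a record of its queries is Zhandry's compressed oracle method~\cite{Zhandry}; see~\cite{HM} for biased inputs. Gilani and Zhou~\cite{GZ} proved superlinear quantum query bounds for cliques of fixed size by placing a threshold on the matching number of the recorded edges inside each candidate clique. Our progress measure is of a similar kind, and summing amplitudes over time is the hybrid argument of~\cite{BBBV}. These methods concern query algorithms. Lemma~\ref{lem:purify} makes them available for protocols.

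The closest relative of that lemma known to us is due to Lee, Raghavendra and Steurer~\cite{LRS}. They approximate high-entropy matrix-valued functions by low-degree squares against low-degree tests, with degree polynomial in the inverse error. Our degree is polylogarithmic in the inverse error, at the price of noise. The comparison between entropy production and the Dirichlet form in our proof is standard in the study of logarithmic Sobolev inequalities; see~\cite{KT}. The bound on the information carried by a protocol is in the spirit of Nayak and Salzman~\cite{NS}.

On the combinatorial side, Lemma~\ref{lem:deletion} is a weighted form of the deletion method of R\"odl and Ruci\'nski~\cite{RR}; see also~\cite{JR}. Passing to a subfamily that maximizes a density ratio is a familiar device, used for example in~\cite{GPW}. We prove all the versions that we need.

\section{Achievability Result}

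From now on $q=1-p=1/b$, and logarithms without a base are natural. Note that $b^{\ell^r}=n^\ell$.

\subsection{The Algorithm: Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

Choose a feasible multiple $z$ of $\gamma$ with $\ell\sum_iz_i>(1-\epsilon/2)\alpha(\delta)$, with witness $(y,a)$. We first improve the witness. On $\prod_i[y_i,z_i]$ consider
\[
G(y')=(a+\nabla f(y))\cdot y'-f(y').
\]
Condition~\ref{F3} says that $G(z)\ge G(y)$, so $G$ has a minimizer $y^*\ne z$. Put $a_i^*=\partial_iG(y^*)$ if $y_i^*<z_i$, and $a_i^*=0$ otherwise. Minimality gives $a_i^*\ge0$, and monotonicity of $\partial_if$ gives $a_i^*\le a_i$. If $y_i^*<z_i$, then $a_i^*+\partial_if(y^*)=a_i+\partial_if(y)\le1$. Moreover,
\[
a^*\cdot u-R_{y^*}(u)=G(y^*+u)-G(y^*)\ge0\qquad\text{for }0\le u\le z-y^* .
\]
Replace $(z,y,a)$ by $(tz,\,ty^*,\,t^{r-1}a^*+c\mathbf 1)$, where $t=1-\epsilon/4$ and $c>0$ is small. Call part $i$ \emph{active} if $y_i<z_i$. By homogeneity we now have $\frac rs\sum_ia_i\le\delta-c$, we have $a_i+\partial_if(y)\le1-c$ for active $i$, and
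\begin{equation}\label{eq:margin}
a\cdot u-R_y(u)\ge c\|u\|_1\qquad\text{for }0\le u\le z-y .
\end{equation}
The algorithm has three stages.

\emph{Stage 1.} Build an independent seed $I$ with $\lfloor y_i\ell\rfloor$ vertices in part $i$, one vertex per round, treating an active part $i_0$ last. In each round, test $n^{1-c/2}$ fresh vertices of the required part, and add one that preserves independence. Each passes independently with probability at least $n^{-\partial_{i_0}f(y)}\ge n^{-1+c}$. (In the partite model, vertices outside part $i_0$ pass automatically.) So whp all rounds succeed.

\emph{Stage 2.} For each active $i$, test $n^{1-c/2}$ fresh vertices of $V_i$ for compatibility with $I$. The number that pass is binomial with mean at least $n^{a_i+c/2}$. So whp they can be divided into $\lfloor(z_i-y_i)\ell\rfloor$ disjoint pools of size $\lceil n^{a_i}\rceil$. Index all the pools as $(P_v)_{v\in U}$.

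\emph{Stage 3.} Query all admissible subsets of $I\cup\bigcup_vP_v$, and look for one vertex in each pool such that these vertices extend $I$ to an independent set.

The total number of queries is at most $(n^{1-c/2}+n^{\delta-c})\operatorname{polylog}n\le n^{\delta-c/4}$. Let $X$ count the successful choices in Stage~3. Admissible sets with at least two pool vertices were not queried earlier, so they are independent of the first two stages. Suppose two choices agree exactly on $W\subseteq U$, where $W$ contains $u_i\ell$ pools from part $i$. They share at most $R_y(u)\ell^r$ such admissible sets. By~\eqref{eq:margin},
\[
\frac{\E X^2}{(\E X)^2}\le\sum_{W\subseteq U}n^{\ell R_y(u)-\ell\,a\cdot u}\le\sum_{W\subseteq U}n^{-c|W|}=(1+n^{-c})^{|U|}=1+o(1).
\]
Hence $X>0$ whp. The resulting set has $z_i\ell-O(1)$ vertices in part $i$. Deleting $O(1)$ vertices makes it a solution of the required size.\qed

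\subsection{The Uniform Threshold: Proof of Theorem~\ref{thm:formula}}\label{sec:formula}

Write $(y,z)=((r-1)!)^{1/(r-1)}(Y,Z)$ and
\[
g(Y,Z)=\frac{R_y(z-y)}{z-y}=\frac1r\sum_{j=0}^{r-1}Y^jZ^{r-1-j}-Y^{r-1}.
\]
Then $z$ is feasible exactly when $g(Y,Z)\le\min\{\delta/r,\,1-Y^{r-1}\}$ for some $0\le Y<Z$. The pairs $(0,\delta^{1/(r-1)})$ and $(Y_\delta,Z_\delta)$ satisfy this condition.

Conversely, let $(Y,Z)$ satisfy it with $Z>Z_\delta$. Since $\sum_jY^jZ^{r-1-j}\le r$, we have $Y<Y_\delta$. Also
\[
\partial_Yg=Y^{r-2}\Bigl(\frac1r\sum_{j=1}^{r-1}j\,(Z/Y)^{r-1-j}-(r-1)\Bigr),
\]
and the bracket is nonincreasing in $Y$. So $g(\cdot,Z)$ attains its minimum over $[0,Y_\delta]$ at an endpoint. As $g(Y_\delta,Z)>g(Y_\delta,Z_\delta)=\delta/r$, we must have $g(0,Z)\le\delta/r$. That is, $Z^{r-1}\le\delta$, which proves the formula.

Now let $r\ge3$ and $\delta<r$, and put $t=Y_\delta/\delta^{1/(r-1)}$, so that $r/\delta=1+rt^{r-1}$. Then
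\[
\delta^{1/(r-1)}\ge Z_\delta\iff\delta\sum_{j=0}^{r-1}t^j\ge r\iff\sum_{j=1}^{r-2}t^{-j}\ge r-1\iff\delta\ge\delta_r .
\]
At $\delta=1$ the last sum is at most $(r-2)r/(r-1)<r-1$, so $\delta_r>1$. Clearly $\delta_r<r$, and the two terms agree at $\delta=r$.\qed

\section{Impossibility for Quantum Protocols}\label{sec:hard}

In this section we prove Theorem~\ref{thm:hard}. We state two propositions, deduce the theorem from them, and then prove them in turn.

\subsection{Covered Near-Copies and Low-Degree States}

Fix $z=t\gamma$ with $t\ell=(1+\epsilon/2)\alpha(\delta)$. Then
\begin{equation}\label{eq:z}
z\text{ is not $\delta$-feasible},\qquad\text{and}\qquad\partial_if(z)>1\text{ for all }i.
\end{equation}
For the second claim, note that any $z'$ with $\partial_if(z')<1$ is feasible: take $a_i>0$ small and the other coordinates of $a$ zero, and obtain $y$ by lowering $z'_i$ very slightly. So $\partial_if(z)\le1$ would make $t'\gamma$ feasible for every $t'<t$.

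Let $F$ be the complete $r$-uniform hypergraph on $\lfloor z\ell\rfloor$ vertices or, in the partite model, the complete $r$-partite hypergraph with parts of sizes $\lfloor z_i\ell\rfloor$. Write $[k]$ for its vertex set and identify $F$ with its edge set. We will often use that
\[
k\to\infty,\qquad k^{r-1}=\Theta(\log n),\qquad n^k=e^{\Theta(k^r)}.
\]
Encode the hypergraph by $x\in\{0,1\}^\cE$, where $x_e=1$ means that $e$ is \emph{not} a hyperedge. The law $\mu$ of $x$ has independent Bernoulli$(q)$ coordinates.

A \emph{placement} is an injection $\varphi:[k]\to V$ that maps the $i$th part of $F$ into $V_i$. It is a \emph{copy} if $x_{\varphi(e)}=1$ for all $e\in F$. It is a \emph{$\beta$-near-copy} if each vertex of $F$ lies in at most $\beta k^{r-1}$ edges $e$ with $x_{\varphi(e)}=0$. A solution of size at least $(1+\epsilon)\alpha(\delta)$ contains a copy, up to a permutation of the parts. At the cost of a factor $r!$, it therefore suffices to consider protocols that always output a placement, and to show that the output is a copy with probability $e^{-\Omega(k^r)}$.

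Given a small $\nu>0$, let $w=\lceil\nu k\rceil$. A \emph{window} is the edge set of a complete $r$-partite subhypergraph of $F$ with $w$ vertices in each part. There are at most $(r+1)^k$ windows, each with $w^r$ edges. For $S\subseteq\cE$ define
\[
\cov(\varphi,S)=\min_{W\text{ a window}}|\varphi(W)\cap S| .
\]

\begin{proposition}\label{prop:static}
There are constants $\xi,\nu>0$ and $\beta\in(0,p/2]$ with the following property. For all constants $\kappa,\lambda>0$ and all large $n$, with probability at least $1-n^{-k}$, every $S\subseteq\cE$ with $|S|\le n^{\delta+\xi/2}$ satisfies
\[
\bigl|\{\varphi:\varphi\text{ is a $\beta$-near-copy and }\cov(\varphi,S)\ge\kappa k^r\}\bigr|\le n^{3\lambda k}.
\]
\end{proposition}

For the second proposition, let $\chi_S(x)=\prod_{e\in S}(x_e-q)/\sqrt{pq}$. A function $\Theta$ from $\{0,1\}^\cE$ to a Hilbert space has an expansion $\Theta=\sum_S\chi_S\widehat\Theta(S)$, and
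\[
\|\Theta\|^2\coloneqq\E_\mu\|\Theta(x)\|^2=\sum_S\|\widehat\Theta(S)\|^2 .
\]
We call $S$ a \emph{frequency}, and $\sum_{|S|>D}\|\widehat\Theta(S)\|^2$ the \emph{weight above degree $D$}. A \emph{$t$-noisy version} $\tilde x$ of $x$ is obtained by resampling each coordinate independently with probability $1-e^{-t}$. The operators $\cN_t\rho(x)=\E[\rho(\tilde x)\mid x]$ form a semigroup.

\begin{proposition}\label{prop:lowdegree}
Fix the blocks, a protocol of length $T$, a number $\eta\in(0,1]$ and an integer $N\ge1$. There are a finite-dimensional Hilbert space $\cH$, having the coordinator's register as a tensor factor, and functions $\Theta_0,\dots,\Theta_T$ from $\{0,1\}^\cE$ to the unit sphere of $\cH$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Theta_0$ is constant;
\item $\Theta_t(x)=U_t(x)\Theta_{t-1}(x)$, where $U_t(x)$ is a unitary depending only on the coordinates in $\cE_{j_t}$;
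\item each $\Theta_t$ has weight at most $3m2^{-N}$ above degree $32mN(2T+N)/\eta$;
\item measuring the coordinator's register in $\Theta_T(x)$ gives the output distribution of the protocol on an $\eta$-noisy version of $x$.
\end{enumerate}
\end{proposition}

We prove Proposition~\ref{prop:lowdegree} in Section~\ref{sec:lowdegree} and Proposition~\ref{prop:static} in Section~\ref{sec:static}. We also need an uncertainty principle. For $J\subseteq\cE$, let $\Pi_J$ be multiplication by the indicator of $\sum_{e\in J}x_e\ge(1-p/2)|J|$. Let $\Gamma_{J,d}$ be the orthogonal projector onto the frequencies with $|S\cap J|\le d$.

\begin{lemma}\label{lem:uncertainty}
There is $c_0=c_0(p)>0$ such that $\|\Pi_J\Gamma_{J,d}\|\le e^{-c_0|J|}$ whenever $d\le c_0|J|$.
\end{lemma}

\begin{proof}
Both operators act only on the coordinates in $J$. Let $u=|J|$. Bound the operator norm on these coordinates by the Hilbert--Schmidt norm, and use $\chi_S^2\le(pq)^{-|S|}$ and Hoeffding's inequality:
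\[
\|\Pi_J\Gamma_{J,d}\|^2\le\sum_{S\subseteq J,\ |S|\le c_0u}\|\Pi_J\chi_S\|^2\le\Bigl(\frac e{c_0pq}\Bigr)^{c_0u}e^{-p^2u/2}.
\]
This is at most $e^{-2c_0u}$ when $c_0$ is small.
\end{proof}

\subsection{The Bottleneck: Proof of Theorem~\ref{thm:hard}}

Take $\xi,\nu,\beta$ from Proposition~\ref{prop:static}, and set
\[
\eta=\beta/4,\qquad\kappa=c_0\eta\nu^r/20,\qquad h=\kappa k^r,\qquad N=k^r .
\]
Choose a constant $\lambda>0$ with $n^{3\lambda k}\le e^{h/2}$. The probability that some placement has more than $h$ edges in one block is at most $n^km2^{k^r}m^{-h}$. This is at most $e^{-k^r}$ for $m\ge m_0$, if $m_0$ is large enough. So we may fix blocks with
\begin{equation}\label{eq:blocks}
|\varphi(F)\cap\cE_j|\le h\qquad\text{for all placements $\varphi$ and all $j$.}
\end{equation}
Fix a protocol of length $T\le n^{\delta+\xi/4}$, and take $\Theta_0,\dots,\Theta_T$ from Proposition~\ref{prop:lowdegree}. Let $\Theta_t'$ be the part of $\Theta_t$ with frequencies of size at most $n^{\delta+\xi/2}$. By (iii), $\|\Theta_t-\Theta'_t\|^2\le3m2^{-N}$ for large $n$.

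\paragraph{Step 1: the progress measure.}
For $A\subseteq\cE$, the functions $\mathbf 1\{x|_{\cE\setminus A}=x'\}\,\chi_S(x)$, with $x'\in\{0,1\}^{\cE\setminus A}$ and $S\subseteq A$, form an orthogonal basis of $L^2(\mu)$. We call it the \emph{$A$-basis} and call $(x',S)$ a label. A condition on labels defines an orthogonal projector, which also acts on $\cH$-valued functions. If the same condition makes sense for two choices of $A$, it defines the same projector.

Color the elements of $\cE$ independently with colors $0,1,2$, with probabilities $1-2\eta,\eta,\eta$. Let $E_0,E_1,E_2$ be the color classes. The coloring is used only in the analysis, so the $\Theta_t$ do not depend on it. In the rest of this proof, $\E$ denotes the average over the coloring.

Let $\cK$ be the set of placements $\varphi$ such that each vertex of $F$ lies in at most $\beta k^{r-1}$ edges $e$ for which $\varphi(e)\notin E_0$ or $x_{\varphi(e)}=0$. This set depends only on $E_0$ and $x|_{E_0}$, and its members are $\beta$-near-copies. For $i\in\{1,2\}$, call $\varphi$ \emph{$i$-good} if, for every window $W$, the set $J=\varphi(W)\cap E_i$ satisfies
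\[
|J|\ge\eta w^r/2\qquad\text{and}\qquad\sum_{e\in J}x_e\ge(1-p/2)|J| .
\]
By Lemma~\ref{lem:uncertainty} and the choice of $h$,
\begin{equation}\label{eq:unc}
\|\Pi_J\Gamma_{J,10h}\|\le e^{-10h}\qquad\text{whenever }|J|\ge\eta w^r/2 .
\end{equation}
For a label $(x',S)$ of the $E_1$-basis, define
\[
\Phi(x',S)=\max\{\cov(\varphi,S):\varphi\in\cK\text{ is $2$-good}\},
\]
with $\max\emptyset=0$. Let $Q_{\rm mid}$ and $Q_{\rm high}$ be the projectors for $h\le\Phi<2h$ and $\Phi\ge2h$.

By (ii), multiplication by $U_t$ preserves $x'$ and $S\setminus\cE_{j_t}$. By~\eqref{eq:blocks}, it therefore connects only labels whose values of $\Phi$ differ by at most $h$. Hence $Q_{\rm high}U_t=Q_{\rm high}U_t(Q_{\rm high}+Q_{\rm mid})$, and so
\[
\|Q_{\rm high}\Theta_t\|\le\|Q_{\rm high}\Theta_{t-1}\|+\|Q_{\rm mid}\Theta_{t-1}\| .
\]
By (i), $Q_{\rm high}\Theta_0=0$. The Cauchy--Schwarz inequality gives
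\begin{equation}\label{eq:hybrid}
\|Q_{\rm high}\Theta_T\|^2\le T\sum_{t<T}\|Q_{\rm mid}\Theta_t\|^2 .
\end{equation}

\paragraph{Step 2: the middle range has little weight.}
Let $G$ be the projector for the following condition on $x|_{E_0}$: for every $S\subseteq\cE$ with $|S|\le n^{\delta+\xi/2}$, at most $e^{h/2}$ placements $\varphi\in\cK$ have $\cov(\varphi,S)\ge h$. Each $\Theta_t(x)$ is a unit vector, so Proposition~\ref{prop:static} gives $\|(1-G)\Theta_t\|^2\le n^{-k}$. Thus
\begin{equation}\label{eq:three}
\|Q_{\rm mid}\Theta_t\|^2\le3\bigl(n^{-k}+3m2^{-N}+\|Q_{\rm mid}G\Theta_t'\|^2\bigr).
\end{equation}

For a placement $\varphi$ and a window $W$, write $J=\varphi(W)\cap E_2$. Let $A_{\varphi,W}$ be the projector for
\[
\varphi\in\cK,\qquad\cov(\varphi,S\cap E_1)\ge h,\qquad|\varphi(W)\cap S\cap E_1|<2h,\qquad|J|\ge\eta w^r/2 .
\]
If $h\le\Phi<2h$, then a maximizing placement and its minimizing window satisfy these conditions and the condition defining $\Pi_J$. So $Q_{\rm mid}\le\sum_{\varphi,W}\Pi_JA_{\varphi,W}$, all these operators being diagonal in the $E_1$-basis. Inserting $\Gamma_{J,10h}+(1-\Gamma_{J,10h})$ and using~\eqref{eq:unc}, we obtain
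\begin{equation}\label{eq:pairs}
\|Q_{\rm mid}G\Theta_t'\|^2\le\sum_{\varphi,W}\Bigl(2e^{-20h}\|A_{\varphi,W}G\Theta_t'\|^2+2\|(1-\Gamma_{J,10h})A_{\varphi,W}G\Theta_t'\|^2\Bigr).
\end{equation}

Every projector on the right is diagonal in the $(E_1\cup E_2)$-basis. Condition on $E_0$. The squared norms of the components of $\Theta'_t$ in this basis form a measure on labels $(x',S)$ of mass at most one. This measure is supported on $|S|\le n^{\delta+\xi/2}$, and it does not depend on how $\cE\setminus E_0$ is split into $E_1$ and $E_2$.

Fix a label in its support that satisfies the condition defining $G$. A pair $(\varphi,W)$ can contribute only if $\varphi\in\cK$ and $\cov(\varphi,S)\ge h$. There are at most $(r+1)^ke^{h/2}$ such pairs, and they do not depend on the split. A pair contributes to the second term of~\eqref{eq:pairs} only if $\varphi(W)\cap S$ has more than $10h$ elements and fewer than $2h$ of them get color $1$. The split is by fair coins, so by Hoeffding's inequality this has probability at most $\exp(-2\cdot0.3^2\cdot10h)\le e^{-h}$. Therefore
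\[
\E\|Q_{\rm mid}G\Theta_t'\|^2\le4(r+1)^ke^{-h/2}.
\]
Both $T^2$ and $(r+1)^k$ are $e^{o(k^r)}$, so~\eqref{eq:hybrid} and~\eqref{eq:three} yield
\begin{equation}\label{eq:high}
\E\|Q_{\rm high}\Theta_T\|^2\le e^{-\Omega(k^r)}.
\end{equation}

\paragraph{Step 3: success requires progress.}
Let $\pi$ be the probability that the protocol outputs a copy. Draw $x\sim\mu$, run the protocol on an $\eta$-noisy version $\tilde x$, and let $\varphi$ be the output. The pair $(x,\tilde x)$ is exchangeable. So $\varphi$ is a copy in $\tilde x$ with probability $\pi$, and given $(\tilde x,\varphi)$ the vector $x$ is an $\eta$-noisy version of $\tilde x$.

Condition on $(\tilde x,\varphi)$ with $\varphi$ a copy in $\tilde x$. The values $x_e$ and the colors of the elements $e\in\varphi(F)$ are all independent, and $\P[x_e=0]\le\eta$. By Chernoff bounds, with probability $1-o(1)$ the following hold:
\begin{itemize}
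\item each vertex of $F$ lies in at most $4\eta k^{r-1}$ edges whose image has value $0$ or a nonzero color;
\item for all windows $W$ and $i\in\{1,2\}$, the set $\varphi(W)\cap E_i$ has at least $\eta w^r/2$ elements, of which at most $2\eta^2w^r$ have value $0$.
\end{itemize}
Since $4\eta=\beta\le p/2$, in this case $\varphi$ lies in $\cK$ and is both $1$-good and $2$-good.

We now use projectors that also read the output $\varphi$ from the coordinator's register. Let $Q_1$ be the projector for ``$\varphi$ is $1$-good''. Let $Q_2$ be the projector for ``$\varphi\in\cK$ and $\varphi$ is $2$-good''. Let $\Gamma$ be the projector for $\cov(\varphi,S\cap E_1)<2h$. By (iv),
\[
(1-o(1))\,\pi\le\E\|Q_1Q_2\Theta_T\|^2 .
\]
By the definition of $\Phi$, we have $(1-\Gamma)Q_2\le Q_{\rm high}$. For each fixed output $\varphi$, split $\Gamma$ according to the first window $W$ with $|\varphi(W)\cap S\cap E_1|<2h$. Either $Q_1$ vanishes for this output, or~\eqref{eq:unc} applies to every $J=\varphi(W)\cap E_1$. Hence $\|Q_1\Gamma\|\le(r+1)^ke^{-10h}$, and
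\[
\|Q_1Q_2\Theta_T\|\le\|(1-\Gamma)Q_2\Theta_T\|+\|Q_1\Gamma\|\le\|Q_{\rm high}\Theta_T\|+(r+1)^ke^{-10h}.
\]
Together with~\eqref{eq:high}, this gives $\pi\le e^{-\Omega(k^r)}$. Since $k^r=\Theta((\log n)^{r/(r-1)})$, the theorem follows.\qed

\subsection{Low-Degree Purifications: Proof of Proposition~\ref{prop:lowdegree}}\label{sec:lowdegree}

In the next lemma $x$ ranges over any finite cube with the product Bernoulli$(q)$ measure. Let $\rho$ be a function from the cube to positive semidefinite operators on a finite-dimensional space $\mathcal R$. Its \emph{mass} is $\E\tr\rho(x)$. A \emph{purification} of $\rho$ is a function $\psi$ with values in $\mathcal B\otimes\mathcal R$, for some auxiliary space $\mathcal B$, such that $\tr_{\mathcal B}\psi(x)\psi(x)^*=\rho(x)$ for every $x$. Purifications with orthogonal auxiliary spaces add up to a purification of the sum, and their Fourier weights add.

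\begin{lemma}\label{lem:purify}
Let $\sigma$ and all $\rho(x)$ be density matrices, with $\rho(x)\preceq e^\Lambda\sigma$ for every $x$. For every $\eta\in(0,1]$ and every integer $N\ge1$, the function $\cN_\eta\rho$ has a purification with weight at most $3\cdot2^{-N}$ above degree $32N(\Lambda+N)/\eta$.
\end{lemma}

\begin{proof}
We describe two operations and then iterate them.

\smallskip\noindent\emph{Erasure.} Let $\psi$ purify a positive semidefinite function $\varrho$. Let $Y$ contain each coordinate independently with probability $1-e^{-t}$. Introduce orthonormal auxiliary vectors $|Y,S'\rangle$ for $S'\subseteq Y$, and put
\begin{equation}\label{eq:erase}
\psi'(x)=\sum_{Y,S}\sqrt{\P[Y]}\;\chi_{S\setminus Y}(x)\;|Y,S\cap Y\rangle\otimes\widehat\psi(S).
\end{equation}
Fix $Y$ and trace out the auxiliary space. By Parseval's identity in the coordinates of $Y$, the result is $\P[Y]$ times the average of $\varrho$ over those coordinates. So $\psi'$ purifies $\cN_t\varrho$. The terms of~\eqref{eq:erase} are mutually orthogonal. The term $(Y,S)$ has frequency $S\setminus Y$ and squared norm $\P[Y]\|\widehat\psi(S)\|^2$. In particular, erasure only moves weight to smaller frequencies.

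\smallskip\noindent\emph{Square roots.} Suppose $0\preceq\varrho(x)\preceq e^\Lambda\sigma$ for all $x$, and let $\varrho$ have mass $v>0$. We claim that $\cN_t\varrho$ has a purification $\psi$ with
\begin{equation}\label{eq:meandeg}
\sum_S|S|\,\|\widehat\psi(S)\|^2\le\frac{v(\Lambda+\log(1/v))}{4t}.
\end{equation}
Write $\varrho_u=\cN_u\varrho$, $\bar\varrho=\E\varrho$ and $H(u)=\E\tr\varrho_u\log\varrho_u$. Convexity gives $H(t)\ge\tr\bar\varrho\log\bar\varrho$. Operator monotonicity of the logarithm gives $H(0)\le v\Lambda+\tr\bar\varrho\log\sigma$. The relative entropy of $\bar\varrho/v$ with respect to $\sigma$ is nonnegative, so
\[
H(0)-H(t)\le v\Lambda+\tr\bar\varrho(\log\sigma-\log\bar\varrho)\le v(\Lambda+\log(1/v)).
\]

For $u>0$, every $\varrho_u(x)$ has the same support as $\bar\varrho$, and we work on this support. Let $x^{(e)}$ be $x$ with coordinate $e$ resampled. Differentiating and symmetrizing,
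\[
-H'(u)=\frac12\sum_e\E\tr\Bigl[\bigl(\varrho_u(x)-\varrho_u(x^{(e)})\bigr)\bigl(\log\varrho_u(x)-\log\varrho_u(x^{(e)})\bigr)\Bigr].
\]
Let $A$ and $B$ be positive definite, with eigenvalues $a_i$ and $b_j$, and let $c_{ij}$ be the squared overlaps of their eigenvectors. Then
\[
\tr(A-B)(\log A-\log B)=\sum_{i,j}c_{ij}(a_i-b_j)\log\frac{a_i}{b_j}\ge4\sum_{i,j}c_{ij}\bigl(\sqrt{a_i}-\sqrt{b_j}\bigr)^2=4\|\sqrt A-\sqrt B\|_{\rm HS}^2 .
\]
Viewed as a vector in Hilbert--Schmidt space, $\psi_u=\sqrt{\varrho_u}$ purifies $\varrho_u$. The last two displays give
\[
-H'(u)\ge2\sum_e\E\|\psi_u(x)-\psi_u(x^{(e)})\|^2=4\sum_S|S|\,\|\widehat{\psi_u}(S)\|^2 .
\]
By the mean value theorem, $\psi_u$ satisfies~\eqref{eq:meandeg} for some $u\in(0,t)$. Erasure for the remaining time $t-u$ proves the claim.

\smallskip\noindent\emph{Iteration.} Put
\[
t=\frac\eta{2N},\qquad\tau=1-e^{-t}\ge\frac t2,\qquad D_0=\frac{\Lambda+N}{4t},\qquad D=64D_0=\frac{32N(\Lambda+N)}{\eta}.
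\]
For $i=0,\dots,N$ we construct a decomposition $\cN_{2it}\rho=\rho_i^{\rm low}+\rho_i^{\rm rest}$ into positive semidefinite functions. The function $\rho_i^{\rm rest}$ will have mass at most $2^{-i}$. The function $\rho_i^{\rm low}$ will have a purification with weight at most $e^{-N}\sum_{j<i}2^{-j}$ above degree $D$. Start with $\rho_0^{\rm rest}=\rho$.

Given the decomposition for some $i<N$, apply erasure for time $2t$ to the purification of $\rho_i^{\rm low}$. Its weight above $D$ does not increase. Let $v$ be the mass of $\rho_i^{\rm rest}$. If $v\le2^{-N}$, take $\rho_{i+1}^{\rm rest}=\cN_{2t}\rho_i^{\rm rest}$, and the step is complete.

Otherwise, note that $\rho_i^{\rm rest}\preceq\cN_{2it}\rho\preceq e^\Lambda\sigma$. By~\eqref{eq:meandeg}, $\cN_t\rho_i^{\rm rest}$ has a purification $\psi$ with $\sum_S|S|\|\widehat\psi(S)\|^2\le vD_0$. Apply erasure for time $t$, and split the sum~\eqref{eq:erase} according to whether $|S\cap Y|>2\tau D_0$. This condition is recorded in the auxiliary space. Hence the two pieces purify two positive semidefinite functions whose sum is $\cN_{2t}\rho_i^{\rm rest}$.

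By Markov's inequality, the piece with $|S\cap Y|>2\tau D_0$ has mass at most $v/2$. It defines $\rho_{i+1}^{\rm rest}$. In the other piece, a term of degree above $D$ has $|S|>D$ and $|S\cap Y|\le\tau|S|/2$. By a Chernoff bound, these terms have total weight at most $ve^{-\tau D/8}\le2^{-i}e^{-N}$. We add this piece to the low part, which completes the step.

Finally, add any purification of $\rho_N^{\rm rest}$ to that of $\rho_N^{\rm low}$. The weight above $D$ is at most $2^{-N}+2e^{-N}\le3\cdot2^{-N}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lowdegree}]
Let $\omega_t(\tilde x)$ be the state of the protocol after $t$ steps on input $\tilde x$. Write $x_j$ and $\tilde x_j$ for restrictions to $\cE_j$. With $\P[\tilde x\mid x]$ the transition probability of $\eta$-noise, define
\[
\Psi_t(x)=\sum_{\tilde x}\sqrt{\P[\tilde x\mid x]}\;|\tilde x_1\rangle\cdots|\tilde x_m\rangle\otimes\omega_t(\tilde x).
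\]
Let $\mathcal B_j$ consist of the register of player $j$ and the register holding $\tilde x_j$. Identify $\Psi_t$ with the vector $\sum_x\sqrt{\mu(x)}\,|x\rangle\otimes\Psi_t(x)$, and let $\mathcal X_j$ be the register holding $x_j$. Step $t$ is a unitary $V_t$, independent of $x$, that acts on $\mathcal B_{j_t}$ and the coordinator's register.

Fix $j$, and let $\mathcal R_j$ consist of all registers other than $\mathcal X_j$ and $\mathcal B_j$. Let $\rho_t(\tilde x_j)$ be the state of $\mathcal R_j$ after step $t$ when player $j$ runs on input $\tilde x_j$. As a function of $x_j$ with values in $\mathcal B_j\otimes\mathcal R_j$, the vector $\Psi_t$ purifies $\cN_\eta\rho_t$.

We claim that $\rho_t(\tilde x_j)\preceq4^t\sigma_t$ for a density matrix $\sigma_t$ that does not depend on $\tilde x_j$. This holds at $t=0$. Operations of the coordinator and of the other players are unitaries on $\mathcal R_j$ that do not depend on $\tilde x_j$, so they preserve such a bound. Suppose that an operation of player $j$ changes the state of $\mathcal R_j$ from $\rho\preceq C\sigma$ to $\rho'$. Let $M$ be the message qubit. Then $\tr_M\rho'=\tr_M\rho$. The average of the four Pauli conjugates of $\rho'$ on $M$ is $\tr_M\rho'\otimes\frac12\mathrm{Id}$, and one of these conjugates is $\rho'$ itself. Hence $\rho'\preceq4C\,\tr_M\sigma\otimes\frac12\mathrm{Id}$, which proves the claim.

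Apply Lemma~\ref{lem:purify} with $\Lambda=2T$, for each $j$ and $t$, and then append enough idle qubits to each $\mathcal B_j$. Two purifications of one state differ by a unitary on the auxiliary space. So there are unitaries $W_{j,t}(x_j)$ on $\mathcal B_j$ such that $W_{j,t}\Psi_t$ has weight at most $3\cdot2^{-N}$ on frequencies with $|S\cap\cE_j|>32N(2T+N)/\eta$. Since $\rho_0$ is constant, we can choose $W_{j,0}$ so that $W_{j,0}\Psi_0$ does not depend on $x_j$.

The distribution of $S\cap\cE_j$ under the Fourier weights is determined by $W_{j,t}$ and by the reduced state of $\Psi_t$ on $\mathcal X_j\mathcal B_j$. Unitaries on $\mathcal R_j$ do not affect it. We may therefore take $W_{j,t}=W_{j,t-1}$ whenever $j\ne j_t$, and we may apply these unitaries for all players at once. Put
\[
\Theta_t(x)=\Bigl(\bigotimes_jW_{j,t}(x_j)\Bigr)\Psi_t(x).
\]
Property (i) holds by the choice of $W_{j,0}$. Property (ii) holds with $U_t=W_{j_t,t}V_tW_{j_t,t-1}^{-1}$. Property (iii) is a union bound over $j$. Property (iv) holds because the $W_{j,T}$ do not act on the coordinator's register.
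\end{proof}

\subsection{Counting Covered Near-Copies: Proof of Proposition~\ref{prop:static}}\label{sec:static}

We first choose $\xi>0$ such that
\begin{equation}\label{eq:robust}
\text{no pair $(y,a)$ with $y\ne z$ satisfies \ref{F1}--\ref{F3} up to an additive error $\xi$.}
\end{equation}
Such a $\xi$ exists. Otherwise, take a limit point $(y,a)$ of pairs with errors tending to zero. It satisfies \ref{F1}--\ref{F3}. Each pair in the sequence is subject to~\ref{F2} for at least one $i$, so the limit also has $\min_i\partial_if(y)\le1$. By~\eqref{eq:z} this forces $y\ne z$. Then $z$ is feasible, a contradiction.

The constants $\nu$ and $\beta\le p/2$ will be small in terms of $\xi,r,p,z$. We use two properties of the random hypergraph and one deterministic lemma.

\begin{lemma}\label{lem:neighbors}
If $\beta$ is small enough, then with probability at least $1-n^{-2k}$ the following holds for every $I\subseteq V$ with $|I|\le k$ and every $i$. Let $d$ be the number of admissible sets formed by a given vertex of $V_i\setminus I$ and $r-1$ vertices of $I$. Then at most $\max\{n^{1+\xi/2}q^d,\log^4n\}$ vertices of $V_i\setminus I$ have at most $\beta k^{r-1}$ zeros among their $d$ sets.
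\end{lemma}

\begin{proof}
We have $d\le k^{r-1}=O(\log n)$. For small $\beta$, each vertex qualifies with probability at most $(e/\beta)^{\beta k^{r-1}}q^{d-\beta k^{r-1}}\le n^{\xi/4}q^d$, independently of the others. A binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So the failure probability for a given $(I,i)$ is at most $2^{-\log^4n}$. There are $e^{O(\log^2n)}$ pairs $(I,i)$.
\end{proof}

A \emph{box} is a set of placements $B=\prod_{v\in[k]}P_v$ whose sides $P_v$ are nonempty and pairwise disjoint. For $e\in F$, identify $P_e=\prod_{v\in e}P_v$ with a subset of $\cE$. Put $L(1)=(1-\beta)/q$ and $L(0)=\beta/p$. Then $\E L(x_e)=1$ and $\beta\le L(0)\le1\le L(1)$.

\begin{lemma}\label{lem:deletion}
With probability at least $1-n^{-2k}$, every box $B$ admits a set $Z\subseteq\cE$ such that
\[
|Z\cap P_e|\le\log^6n\cdot\max_{v\in e}|P_v|\quad\text{for all }e\in F,\qquad\text{and}\qquad\sum_{\varphi\in B}\ \prod_{e\in F:\,\varphi(e)\notin Z}L(x_{\varphi(e)})\le2^k|B| .
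\]
\end{lemma}

\begin{proof}
Fix an ordering of the vertices of $F$, and name them $1,\dots,k$ in this order. Fix disjoint sides with $|P_1|\le|P_2|\le\cdots$. Let $F_i$ be the set of edges whose last vertex is $i$. We define sets $Z_i$ and positive weights $w_i$ on $P_1\times\dots\times P_i$ recursively. Start with $w_0=1$, and put
\[
w_i(\varphi)=w_{i-1}(\varphi)\prod_{e\in\varphi(F_i)\setminus Z_i}L(x_e),\qquad\Sigma_i=\sum_\varphi w_i(\varphi),
\]
where $w_{i-1}$ ignores the last coordinate. Here $Z_i$ is chosen to minimize $\Sigma_i$ among all unions of fewer than $M=|P_i|\lceil\log^4n\rceil$ sets of the form $\varphi(F_i)$. The empty union is allowed, and ties are broken by a fixed rule. Thus $w_i$ depends only on $P_1,\dots,P_i$ and on the coordinates of $x$ inside their union.

Condition on the coordinates inside $P_1\cup\dots\cup P_{i-1}$, and consider
\[
X=\sum_{\varphi_1,\dots,\varphi_M\in P_1\times\dots\times P_i}\ \prod_{j=1}^Mw_{i-1}(\varphi_j)\prod_{e\in\bigcup_j\varphi_j(F_i)}L(x_e).
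\]
Every $e$ in the last product meets $P_i$, so $x_e$ is independent of the conditioning. Hence $\E X=(|P_i|\Sigma_{i-1})^M$. On the other hand, sum over $\varphi_M$, then over $\varphi_{M-1}$, and so on. By the minimality of $Z_i$, each summation contributes a factor of at least $\Sigma_i$. So $X\ge\Sigma_i^M$, and Markov's inequality gives
\[
\P\bigl[\Sigma_i>2|P_i|\Sigma_{i-1}\bigr]\le2^{-M}.
\]
There are at most $k\cdot k!\cdot n^{kt}$ choices of the ordering, of $i$, and of $P_1,\dots,P_i$ with $|P_i|=t$. Also $\sum_{t\ge1}k\cdot k!\cdot n^{kt}2^{-t\log^4n}\le n^{-2k}$. So with probability at least $1-n^{-2k}$, we have $\Sigma_i\le2|P_i|\Sigma_{i-1}$ for all these choices.

Given a box, order its sides by size and put $Z=\bigcup_iZ_i$. If $e\in F_i$, then $P_e$ meets no $Z_j$ with $j\ne i$. So the sum in the statement equals $\Sigma_k\le2^k|B|$, and $|Z\cap P_e|\le|Z_i|\le Mk^{r-1}\le|P_i|\log^6n$.
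\end{proof}

\begin{lemma}\label{lem:spread}
Let $\lambda,\zeta,\kappa>0$ be constants and let $n$ be large. Let $\cF$ be a nonempty subset of a box $B$ with
\begin{equation}\label{eq:spread}
|\cF\cap B'|\le(|B'|/|B|)^\lambda\,|\cF|\qquad\text{for every box }B'\subseteq B .
\end{equation}
For $e\in F$, let $Z_e\subseteq P_e$ satisfy $|Z_e|\le n^{-\zeta}|P_e|$. Then some $\varphi\in\cF$ has $\varphi(e)\in Z_e$ for fewer than $\kappa k^r$ edges $e$.
\end{lemma}

\begin{proof}
Put $\theta=n^{-\zeta/r}$. Suppose $\varphi(e)\in Z_e$, and reveal the values of $\varphi$ on $e$ in increasing order of the vertices. The conditional density of $Z_e$ in $P_e$ rises from at most $\theta^r$ to $1$. So at some $v\in e$ it grows by a factor of at least $1/\theta$. By Markov's inequality, at most $\theta|P_v|$ values of $\varphi(v)$ cause such growth. This set of values is determined by $e$, $v$ and $\varphi|_{e\setminus\{v\}}$.

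Suppose $\varphi(e)\in Z_e$ for at least $\kappa k^r$ edges. At least $\kappa k$ of them give the same $(r-1)$-set $e\setminus\{v\}$, and hence distinct vertices $v$. So $\varphi$ lies in a box of size at most $\theta^{\kappa k}|B|$. This box is determined by the $(r-1)$-set, the values of $\varphi$ on it, and the set of those vertices $v$. There are at most $(kn)^{r-1}2^k$ such boxes. By~\eqref{eq:spread}, together they contain at most a fraction $(kn)^{r-1}2^k\theta^{\lambda\kappa k}=o(1)$ of $\cF$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Decreasing $\kappa$ strengthens the statement, so we may assume that $\kappa$ is small in terms of $\xi,r,p,z$. Assume the conclusions of Lemmas~\ref{lem:neighbors} and~\ref{lem:deletion}. Suppose that, for some $S$ with $|S|\le n^{\delta+\xi/2}$, the family $\cF_0$ of $\beta$-near-copies with $\cov(\varphi,S)\ge\kappa k^r$ has more than $n^{3\lambda k}$ members. We construct a pair $(y,a)$ that contradicts~\eqref{eq:robust}.

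\smallskip\noindent\emph{The seed and the pools.} Label the vertices of $V$ uniformly at random by elements of $[k]$. A given placement has $\varphi(v)$ labelled $v$ for all $v$ with probability $k^{-k}$. So some box $B_0$ contains at least $k^{-k}|\cF_0|$ members of $\cF_0$. For a box $B$, let $U(B)=\{v:|P_v|>1\}$. Choose a box $B\subseteq B_0$ that maximizes
\[
\frac{|\cF_0\cap B|}{\bigl(|B|\,n^{|U(B)|}\bigr)^\lambda},
\]
and put $\cF=\cF_0\cap B$ and $U=U(B)$. The ratio for $B_0$ is at least $k^{-k}n^{\lambda k}>1$. So $B$ is not a single point, and $U\ne\emptyset$. Maximality has three further consequences.
\begin{itemize}
\item The family $\cF$ satisfies~\eqref{eq:spread}.
\item Every element of $P_v$ equals $\varphi(v)$ for some $\varphi\in\cF$. Otherwise, deleting it would increase the ratio.
\item We have $|P_v|\ge n^\lambda$ for all $v\in U$. Otherwise, replacing $P_v$ by its most popular element would increase the ratio.
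\end{itemize}
Let $U_i$ be the set of vertices of $U$ in the $i$th part of $F$, and put $y_i=z_i-|U_i|/\ell$. Then $y\ne z$. List the sides in part $i$ in decreasing order of size, and define $a_i\in[0,1]$ by letting $n^{a_i}$ be the size of the side in position $rw/s$. This position exists when $\nu$ is small. We have
\begin{equation}\label{eq:volume}
\log_n|B|\le\sum_i|U_i|a_i+rw=\ell\,a\cdot(z-y)+rw .
\end{equation}

Let $Z$ be given by Lemma~\ref{lem:deletion} for the box $B$. For $e\in F$, form $Z_e$ as follows: include $S\cap P_e$ if $|P_e|\ge n^{\delta+\xi}$, and include $Z\cap P_e$ if $|e\cap U|\ge2$. Then
\[
|Z_e|/|P_e|\le n^{-\xi/2}+n^{-\lambda}\log^6n\le n^{-\zeta}
\]
for a constant $\zeta>0$. By Lemma~\ref{lem:spread}, we can fix $\varphi\in\cF$ with $\varphi(e)\in Z_e$ for fewer than $\kappa k^r$ edges.

\smallskip\noindent\emph{Condition~\ref{F1}.} The first $rw/s$ vertices in the lists of all the parts carry a window $W$ with $|P_e|\ge n^{(r/s)\sum_ia_i}$ for all $e\in W$. At least $\kappa k^r$ edges of $W$ have $\varphi(e)\in S$. If $\frac rs\sum_ia_i>\delta+\xi$, then all these edges have $\varphi(e)\in Z_e$, contrary to the choice of $\varphi$.

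\smallskip\noindent\emph{Condition~\ref{F2}.} Suppose $U_i\ne\emptyset$. Let $P_v$ be the largest side in part $i$, and let $I$ be the union of the singleton sides. Every element of $P_v$ occurs together with $I$ in a $\beta$-near-copy. It is therefore counted in Lemma~\ref{lem:neighbors}, with $d=(\partial_if(y)+o(1))\log_bn$. Since $|P_v|\ge n^\lambda>\log^4n$, we get $n^{a_i}\le|P_v|\le n^{1+\xi/2}q^d$. Hence $a_i+\partial_if(y)\le1+\xi$.

\smallskip\noindent\emph{Condition~\ref{F3}.} The number of edges $e\in F$ with $|e\cap U|\ge2$ is $e_2=(R_y(z-y)+o(1))\ell^r$. Fewer than $\kappa k^r$ of them have $\varphi(e)\in Z$, and at most $\beta k^r$ edges of $F$ have $x_{\varphi(e)}=0$. Keeping only the term of $\varphi$ in Lemma~\ref{lem:deletion} gives
\[
\bigl((1-\beta)b\bigr)^{e_2-(\kappa+\beta)k^r}\beta^{\beta k^r}\le2^k|B| .
\]
Take logarithms, divide by $\ell\log n=\ell^r\log b$, and use~\eqref{eq:volume}. This yields
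\[
R_y(z-y)\le a\cdot(z-y)+O\bigl(\nu+\kappa+\beta\log(1/\beta)\bigr)+o(1),
\]
where the implied constant depends only on $r$, $p$ and $z$. For small $\nu$, $\beta$ and $\kappa$, the error is at most $\xi$.

Thus $(y,a)$ contradicts~\eqref{eq:robust}. The two random lemmas fail with total probability at most $2n^{-2k}\le n^{-k}$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AHHM} R.~Alweiss, C.~Ben Hamida, X.~He and A.~Moreira. On the subgraph query problem. \emph{Combin. Probab. Comput.} 30, 2021. arXiv:1911.04413.
\bibitem{BBBV} C.~H.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{CCM} A.~Chakrabarti, G.~Cormode and A.~McGregor. Robust lower bounds for communication and stream computation. \emph{STOC}, 2008.
\bibitem{CFGH} D.~Conlon, J.~Fox, A.~Grinshpun and X.~He. Online Ramsey numbers and the subgraph query problem. arXiv:1806.09726, 2018.
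\bibitem{DDKMS} A.~Dhawan, N.~U.~Dinh, E.~C.~K{\i}z{\i}lda\u{g}, N.~Maitra and B.~A.~\c{S}ahin. Algorithmic phase transition for large independent sets in dense hypergraphs. arXiv:2605.05618, 2026.
\bibitem{DKM} A.~Dhawan, E.~C.~K{\i}z{\i}lda\u{g} and N.~Maitra. Sharp online hardness for large balanced independent sets. Preprint, 2025.
\bibitem{FGNRT} U.~Feige, D.~Gamarnik, J.~Neeman, M.~Z.~R\'acz and P.~Tetali. Finding cliques using few probes. \emph{Random Structures Algorithms} 56, 2020.
\bibitem{GKW} D.~Gamarnik, E.~C.~K{\i}z{\i}lda\u{g} and L.~Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.
\bibitem{GZ} A.~S.~Gilani and X.~Zhou. Superlinear quantum query lower bounds for subgraph detection. arXiv:2609.40263, 2026.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{HSSW} M.~M.~Halld\'orsson, X.~Sun, M.~Szegedy and C.~Wang. Streaming and communication complexity of clique approximation. \emph{ICALP}, 2012.
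\bibitem{HM} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. \emph{TQC}, 2021.
\bibitem{JR} S.~Janson and A.~Ruci\'nski. The deletion method for upper tail estimates. \emph{Combinatorica} 24, 2004.
\bibitem{Karp} R.~M.~Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}, 1976.
\bibitem{KT} M.~J.~Kastoryano and K.~Temme. Quantum logarithmic Sobolev inequalities and rapid mixing. \emph{J. Math. Phys.} 54, 2013.
\bibitem{LRS} J.~R.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem{NS} A.~Nayak and J.~Salzman. Limits on the ability of quantum states to convey classical messages. \emph{J. ACM} 53, 2006.
\bibitem{RR} V.~R\"odl and A.~Ruci\'nski. Threshold functions for Ramsey properties. \emph{J. Amer. Math. Soc.} 8, 1995.
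\bibitem{RCR} H.~Roy Choudhury and V.~Rao. The cost of a clique. arXiv:2612.33736, 2026.
\bibitem{Zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.
\end{thebibliography}

\end{document}
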